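# Subband-based Online Prediction with Near-optimal Regret against Marginally Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-space recursions, including Kalman filters and ARMA predictors, are standard forecasters for sequential data. Efficient online methods are known to compete with them at polylogarithmic regret when their memory is short, or when their eigenvalues lie near the real axis. This paper removes both restrictions. We develop a deterministic polynomial-time forecaster, termed DeBand, for arbitrary sequences of $d$-dimensional inputs and bounded scalar outputs. Over $T$ rounds, its square-loss regret is $\tilde O(kd)$ against every order-$k$ system with spectral radius at most one and polynomially bounded gain. The order is unknown, the eigenvalues may be complex, repeated or on the unit circle, and no noise model is assumed. A lower bound matches this rate up to logarithmic factors. For diagonalizable systems, the order can be replaced by the number of distinct eigenvalue phases.

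**Keywords:** online learning, linear dynamical systems, marginal stability, defensive forecasting, filter banks.

## 1. Introduction

Sequential prediction is a basic task in time series analysis, control and signal processing. In slot $t$, a learner sees an input $\mathbf u_t\in\mathbb R^d$, predicts $\hat y_t$, and then observes $y_t$. A natural benchmark is the best linear dynamical system (LDS) with $k$ hidden states,

$$\mathbf s_t=\mathbf A\mathbf s_{t-1}+\mathbf B\mathbf u_t,\qquad x_t=\mathbf c^\top\mathbf s_t. \tag{1}$$

Since $\mathbf u_t$ may contain $y_{t-1}$, this benchmark includes steady-state Kalman filters and ARMA predictors.

When $\mathbf A$ is strongly stable, $x_t$ essentially depends on a few recent inputs, and online least squares suffices. Oscillatory and seasonal phenomena, however, put eigenvalues near the unit circle at unknown phases. The entire past then matters. Exponential weights over a grid of eigenvalues still has small regret, but its cost is exponential in $k$.

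Our *goal* is regret nearly linear in the number of parameters, at polynomial cost, for such systems and for adversarial data. There are two obstacles: i) the loss is nonconvex in $\mathbf A$, and responses with arbitrary phases are not close to any fixed low-dimensional space (Rashidinejad et al., 2020); and ii) the usual convex reformulation regresses on past outputs, and thereby multiplies the benchmark's loss by a factor exceeding one. One could instead select $k$ poles from a large dictionary. This is sparse regression with a highly correlated design, for which fast rates are believed to be intractable in general (Zhang et al., 2014).

### 1.1 Related works

Earlier results on this problem are discussed first, followed by the sources of our tools.

**Online prediction of linear systems.** Logarithmic regret against finite-memory linear predictors is classical (Vovk, 2001; Azoury and Warmuth, 2001; Singer et al., 2002). Truncation gives regret bounds against ARMA and Kalman predictors that forget exponentially, and these bounds deteriorate as the forgetting slows (Anava et al., 2013; Kozdoba et al., 2019; Ghai et al., 2020; Tsiamis and Pappas, 2023). Spectral filtering removes this dependence for symmetric $\mathbf A$ (Hazan et al., 2017). It also gives polylogarithmic regret against Kalman filters with real eigenvalues under Gaussian noise (Rashidinejad et al., 2020).

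The closest work for general phases is Hazan et al. (2018). Its bound is $\tilde O(\sqrt T)$ plus a system-dependent multiple of the total noise energy, which can be linear in $T$. Dogariu et al. (2025) treat asymmetric systems through observers, at a price set by the observer's conditioning. Marsden and Hazan (2025, 2026) obtain dimension-free bounds, including polylogarithmic ones, for sequences generated by systems whose spectrum is confined near the real axis. We know of no earlier method that combines time polynomial in $k$ and $T$ with polylogarithmic regret for arbitrary phases and adversarial data.

**Forecasting and filtering tools.** Our update rule is defensive forecasting (Vovk et al., 2005; Chernov et al., 2010), applied to Gaussian mixture supermartingales (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Regressing on one's own predictions goes back to output-error identification (Landau, 1976), and subband adaptive filtering is well established (Gilloire and Vetterli, 1992). The filters $q(z)/q(\rho z)$ in our analysis are familiar from speech coding and notch filtering (Atal and Schroeder, 1979; Nehorai, 1985).

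Filters adapted to an unknown recurrence also underlie the estimators of Harchaoui et al. (2015) and Ostrovskii (2024). The latter attains a rate nearly linear in the order, for offline denoising in Gaussian noise without inputs.

### 1.2 Our contributions

**c1)** DeBand runs in polynomial time and has regret $\tilde O(kd)$ against all marginally stable systems of order $k$ and polynomial gain, simultaneously for all $k$ (Theorem 1). The benchmark's loss enters with coefficient one.

**c2)** The analysis combines two new ingredients. One is a bound on all lagged correlations of the residual at once (Lemma 2). The other is a telescoping identity across notch filters of geometrically decreasing widths (Lemma 3).

**c3)** The same algorithm has regret $\tilde O(Rd)$ against diagonalizable systems of any dimension with $R$ distinct phases (Theorem 2). The rate in c1) is optimal up to logarithms (Theorem 3).

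**Outline.** Section 2 formulates the problem. Section 3 describes the forecaster, Section 4 bounds its regret, and Section 5 concludes. Proofs are in the appendices.

**Notation.** Sequences are indexed by $t=1,\dots,T$ and vanish for $t\le0$. Their Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a power series $f$, the coefficient of $z^\tau$ is $[f]_\tau$. The norms $\|f\|_1,\|f\|_2$ refer to the coefficients, and $\|f\|_\infty:=\sup_{|z|<1}|f(z)|$. Causal filtering is $(f*v)_t:=\sum_{\tau\ge0}[f]_\tau v_{t-\tau}$. It satisfies $(fg)*v=f*(g*v)$ and $\|f*v\|\le\|f\|_\infty\|v\|$. For several channels, $\mathbf f*\mathbf v:=\sum_l f^{(l)}*v^{(l)}$. The imaginary unit is $\mathrm i$, and $\tilde O$ hides polylogarithmic factors.

## 2. Preliminaries and Problem Statement

Fix $T\ge2$. In slot $t$, the learner receives $\mathbf u_t$ and a number $\bar y_t$, predicts $\hat y_t$, and observes $y_t\in[\bar y_t-1,\bar y_t+1]$. The data may be chosen adaptively by an adversary. Taking $\bar y_t=0$ gives bounded outputs, while $\bar y_t=y_{t-1}$ allows growing outputs with bounded increments.

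With $\mathbf s_0=\mathbf 0$, system (1) predicts $x=\mathbf h*\mathbf u$, where $\mathbf h(z)=\mathbf c^\top(\mathbf I-z\mathbf A)^{-1}\mathbf B$. We therefore define the benchmark through transfer functions. Fix a scale parameter $\Gamma\ge\max\{10,T,d+1\}$. For $k\ge1$, let $\mathcal H_k$ contain all $\mathbf h=(p^{(1)}/q,\dots,p^{(d)}/q)$, where $p^{(l)}$ and $q$ are real polynomials of degree at most $k$, such that

$$q(z)=\prod_{a=1}^k(1-\mu_az)\ \text{ with }|\mu_a|\le1,\qquad \max_l\sup_{|z|\le e^{-1/T}}|h^{(l)}(z)|\le\Gamma. \tag{2}$$

The first condition is marginal stability. The second bounds the gain on the time scale $T$, and holds whenever $\sum_\tau e^{-\tau/T}|[h^{(l)}]_\tau|\le\Gamma$ for all $l$. Our bounds depend on $\Gamma$ only through its logarithm.

The regret against $\mathbf h$ is

$$\mathrm{Reg}_T(\mathbf h):=\|y-\hat y\|^2-\|y-\mathbf h*\mathbf u\|^2 .$$

Throughout, $r:=y-\hat y$ is the residual, and

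$$D:=d+1,\qquad J:=\lceil\log_2T\rceil,\qquad L:=\lceil15\ln\Gamma\rceil,\qquad\lambda:=\Gamma^{-6}. \tag{3}$$

## 3. Online Prediction with Subband Ensembles

Our forecaster plays **de**fensively against an ensemble of sub**band** correlation tests, hence the name **DeBand**.

### 3.1 Subband features

Append the learner's own prediction to the input, forming $\boldsymbol\xi_t:=(\mathbf u_t,\hat y_t)\in\mathbb R^D$. For $0\le i\le J$, set $m=2^i$ and $\ell=\lceil m/L\rceil$, and define the window

$$\kappa_i(z):=\Big(\sum_{\tau=0}^{2m-1}z^\tau\Big)\Big(\frac1\ell\sum_{\tau=0}^{\ell-1}z^\tau\Big)^{L}. \tag{4}$$

The coefficients of the second factor form a probability distribution on $\{0,\dots,m-1\}$, because $L(\ell-1)<m$. Hence the coefficients of $\kappa_i$ lie in $[0,1]$, sum to $2m$, and vanish for $\tau\ge3m$. Moreover,

$$[\kappa_i]_\tau=1\quad\text{for }m-1\le\tau\le2m-1. \tag{5}$$

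For each frequency $\omega\in\Omega_i:=\{2\pi a/(3m):0\le a<3m\}$, define the band-pass filter $\psi_{i,\omega}$ by

$$[\psi_{i,\omega}]_\tau:=[\kappa_i]_\tau\,\mathrm{cas}(\omega\tau),\qquad \mathrm{cas}:=\cos+\sin .$$

The tests are indexed by $\beta=(i,j,\omega)$, with $0\le i\le j\le J$ and $\omega\in\Omega_i$. Their number is $N\le12\cdot2^J\le24T$. Test $\beta$ uses the last $2^j$ samples of each filtered channel:

$$\boldsymbol\phi^\beta_t:=\big((\psi_{i,\omega}*\xi^{(l)})_{t-\tau}\big)_{1\le l\le D,\ 0\le\tau<2^j}. \tag{6}$$

We identify $\boldsymbol\theta\in\mathbb R^{2^jD}$ with $D$ polynomials of degree below $2^j$, so that $\boldsymbol\theta^\top\boldsymbol\phi^\beta_t=(\psi_{i,\omega}*\boldsymbol\theta*\boldsymbol\xi)_t$.

### 3.2 DeBand for online prediction

Each test stores $\boldsymbol\gamma^\beta_t:=\sum_{t'\le t}r_{t'}\boldsymbol\phi^\beta_{t'}$ and $\mathbf V^\beta_t:=\sum_{t'\le t}\boldsymbol\phi^\beta_{t'}(\boldsymbol\phi^\beta_{t'})^\top$. Its weight, and the average weight of the ensemble, are

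$$K^\beta_t:=\frac{\exp\big(\tfrac12(\boldsymbol\gamma^\beta_t)^\top(\lambda\mathbf I+\mathbf V^\beta_t)^{-1}\boldsymbol\gamma^\beta_t\big)}{\det(\mathbf I+\mathbf V^\beta_t/\lambda)^{1/2}},\qquad K_t:=\frac1N\sum_\beta K^\beta_t. \tag{7}$$

Given the past and $\mathbf u_t$, write $K_t(\hat y,y)$ for the value of $K_t$ under prediction $\hat y$ and outcome $y$. Note that $\hat y$ enters both $r_t$ and $\boldsymbol\phi_t^\beta$. DeBand balances the two extreme outcomes using

$$\Delta_t(\hat y):=\ln K_t(\hat y,\bar y_t+1)-\ln K_t(\hat y,\bar y_t-1).$$

> **Algorithm 1: DeBand**
>
> **Input:** $T$, $d$ and $\Gamma$. For $t=1,\dots,T$:
>
> 1. Receive $\mathbf u_t$ and $\bar y_t$.
> 2. If $\Delta_t(\bar y_t+1)\ge0$, predict $\hat y_t=\bar y_t+1$.
> 3. Otherwise, if $\Delta_t(\bar y_t-1)\le0$, predict $\hat y_t=\bar y_t-1$.
> 4. Otherwise, bisect $[\bar y_t-1,\bar y_t+1]$ to find $\hat y_t$ with $|\Delta_t(\hat y_t)|\le1/T$, and predict it.
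> 5. Observe $y_t$, and update every $\boldsymbol\gamma_t^\beta$ and $\mathbf V_t^\beta$.

**Remark 1.** DeBand estimates no poles and selects no model order. The benchmark system appears only in the analysis.

**Memory requirement and computational complexity.** We count real arithmetic operations and evaluations of elementary functions. With rank-one updates of the inverse and determinant, evaluating test $(i,j,\omega)$ costs $O(4^jD^2)$. Summing over the tests gives $O(T^3d^2)$, which also bounds the memory. Lemma 1 shows that $O(L)$ bisection steps suffice, so one slot costs $O(T^3d^2L)$.

### 3.3 Correlation analysis of DeBand

The analysis uses two conditions on the data.

**(as1)** *In every slot, $|y_t-\bar y_t|\le1$.*

**(as2)** *In every slot, $\max_l|u_t^{(l)}|\le\Gamma$ and $|\bar y_t|+1\le\Gamma$.*

They imply $|r_t|\le2$ and $|\xi^{(l)}_t|\le\Gamma$. The first lemma says that no test finds a large correlation.

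**Lemma 1.** *Under (as1) and (as2), step 4 ends after $O(L)$ bisections. For every $\beta$ and $\boldsymbol\theta$,*

$$(\boldsymbol\theta^\top\boldsymbol\gamma_T^\beta)^2\le\Big(2\ln(eN)+\ln\det(\mathbf I+\mathbf V^\beta_T/\lambda)\Big)\,\boldsymbol\theta^\top(\lambda\mathbf I+\mathbf V^\beta_T)\boldsymbol\theta. \tag{8}$$

*Proof.* See Appendix A.

Narrow-band features have a small log-determinant. Averaging over the bands then gives the central estimate.

**Lemma 2.** *Assume (as1) and (as2). Let $n=2^j$ with $0\le j\le J$, let $\boldsymbol\theta\in\mathbb R^{nD}$, and put $w:=\boldsymbol\theta*\boldsymbol\xi$. Then*

$$\sum_{\tau=0}^{2n-1}\langle r,z^\tau*w\rangle^2\le300\,(J+1)\,L^2\,nD\,\big(\|w\|^2+\lambda\|\boldsymbol\theta\|^2\big). \tag{9}$$

*Proof.* See Appendix B.

The usual bound on a *single* squared correlation, uniformly over $nD$ parameters, already has a factor $nD$. Lemma 2 bounds the sum over $2n$ lags at nearly the same price.

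## 4. Competing with Systems of Unknown Order and Poles

Let $v:=\mathbf h*\mathbf u-\hat y$. Since $y-\mathbf h*\mathbf u=r-v$,

$$\mathrm{Reg}_T(\mathbf h)=2\langle r,v\rangle-\|v\|^2. \tag{10}$$

It therefore suffices to bound $\langle r,v\rangle$ by $\tilde O(\sqrt{kd})(\|v\|+1)$.

### 4.1 A hierarchy of notch filters

The filter $b_j$ below is close to the identity, yet it shortens the memory of $\mathbf h$ to $2^j$ lags.

**Lemma 3.** *For every $\mathbf h\in\mathcal H_k$, there are real power series $b_{-1},\dots,b_{J+1}$, with $b_{-1}=0$ and $b_J=b_{J+1}=1$, such that for all $j$ and $l$:*

*(a) $\|b_j\|_\infty\le2$ and $\|b_j-1\|_2^2\le4kL\,2^{-j}$;*

*(b) $|[b_j]_\tau|\le2e^{-L}$ for $\tau\ge2^j$;*

*(c) $|[b_jh^{(l)}]_\tau|\le3\Gamma$ for $\tau<T$, and $|[b_jh^{(l)}]_\tau|\le6\Gamma e^{-L}$ for $2^j\le\tau<T$.*

*Proof.* See Appendix C.

Summing the differences $b_{j+1}b_j-b_jb_{j-1}$ gives the exact identity

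$$1=\sum_{j=0}^Jg_jb_j,\qquad g_j:=b_{j+1}-b_{j-1}. \tag{11}$$

Thus $v=\sum_jg_j*(b_j*v)$. Each $b_j*v$ is essentially a filter of length $2^j$ applied to $\boldsymbol\xi$, so Lemma 2 applies to it. The factor $2^j$ in (9) is then cancelled by $\|g_j\|_2^2=O(kL2^{-j})$.

### 4.2 Regret analysis of DeBand

**Theorem 1.** *Under (as1) and (as2), for every $k\ge1$ and every $\mathbf h\in\mathcal H_k$, DeBand satisfies*

$$\mathrm{Reg}_T(\mathbf h)+\tfrac12\|\hat y-\mathbf h*\mathbf u\|^2\le7\cdot10^4\,k(d+1)L^3(J+1)^3=O\big(kd\log^3\Gamma\,\log^3T\big). \tag{12}$$

*Proof.* See Appendix D.

**Remark 2.** Suppose that the data and $\|\mathbf A\|,\|\mathbf B\|,\|\mathbf c\|$ are bounded by $C\ge2$. If $\|\mathbf A^\tau\|\le C(1+\tau)^a$ for a fixed $a\ge0$, the gain in (2) is $O(C^3T^{a+1})$. The regret is then $O(kd\log^6(CdT))$.

With no assumption beyond spectral radius at most one, $|z|\le e^{-1/T}$ still gives

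$$\|(\mathbf I-z\mathbf A)^{-1}\|\le\frac{\|\mathbf I-z\mathbf A\|^{k-1}}{|\det(\mathbf I-z\mathbf A)|}\le(1+C)^{k-1}(2T)^k.$$

Choosing $\ln\Gamma$ of order $k\log(CdT)$ thus yields regret $\tilde O(k^4d)$ for arbitrary Jordan structure.

**Application examples: initial states and ARMA processes.** An unknown initial state is handled by one additional input channel, equal to $1$ at $t=1$ and zero afterwards. With this channel alone, (12) gives regret $\tilde O(k)$ against all sums of $k$ sinusoids with polynomially bounded amplitudes. No frequency separation is needed.

Next, suppose that $f*y=q*\varepsilon$, where $f$ is a real polynomial of degree at most $k$ with $f(0)=1$, the polynomial $q$ is as in (2), and $\varepsilon$ is any sequence. Put $u_t=y_{t-1}$ and $h=(q-f)/(zq)$. Then $y-h*u=\varepsilon$. Whenever $h$ meets the gain bound, Theorem 1 gives

$$\|y-\hat y\|^2\le\|\varepsilon\|^2+O(k\log^3\Gamma\log^3T).$$

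This includes moving-average roots on the unit circle.

The same run of DeBand also competes with systems of unlimited dimension.

**Theorem 2.** *Assume (as1) and (as2). Let $\mathbf h$ have real coefficients and be a finite sum of modes,*

$$h^{(l)}(z)=\sum_a\frac{\eta^{(l)}_a}{1-\mu_az},\qquad|\mu_a|\le1,\qquad\sum_a|\eta_a^{(l)}|\le\frac{\Gamma}{4T}.$$

*If the $\mu_a$ lie on $R$ rays from the origin, then $\mathrm{Reg}_T(\mathbf h)=O(Rd\log^5\Gamma\,\log^3T)$.*

*Proof.* See Appendix E.

For diagonalizable $\mathbf A$, the sum $\sum_a|\eta_a^{(l)}|$ is at most $\|\mathbf c\|\|\mathbf B\|$ times the condition number of the eigenvector matrix. That condition number therefore enters only logarithmically. Symmetric systems have $R\le2$.

Finally, a standard Bayesian argument (cf. Vovk, 2001) shows that the factor $kd$ in Theorem 1 is necessary.

**Theorem 3.** *Let $kd\le T$. For every forecaster, possibly randomized, there are data satisfying (as1) and (as2) and an $\mathbf h\in\mathcal H_k$ such that*

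$$\mathbb E\,\mathrm{Reg}_T(\mathbf h)\ge\tfrac23\,kd\,\ln\big(1+\tfrac12\lfloor T/(kd)\rfloor\big).$$

*Proof.* See Appendix F.

## 5. Concluding Remarks

For marginally stable systems of polynomial gain and $kd\le T$, the minimax regret is $kd$ up to logarithmic factors, and it is attainable in polynomial time. This requires no spectral gap, no restriction on phases and no stochastic model.

The result is theoretical. The cost per slot is a large polynomial, and neither the constants nor the logarithmic exponents have been optimized. Vector outputs can be handled by one copy per coordinate, although the resulting dependence on the output dimension need not be optimal. Whether the same regret is possible with polylogarithmic dependence on $T$ in the cost per slot remains open.

## Appendix A. Proof of Lemma 1

Gaussian integration gives

$$K^\beta_t=\mathbb E_{\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf I/\lambda)}\prod_{t'\le t}\exp\Big(r_{t'}\boldsymbol\theta^\top\boldsymbol\phi^\beta_{t'}-\tfrac12(\boldsymbol\theta^\top\boldsymbol\phi^\beta_{t'})^2\Big). \tag{13}$$

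In particular, $K_0=1$ and $K_t(\hat y,y)$ is convex in $y$.

Fix $\hat y\in[\bar y_t-1,\bar y_t+1]$, which fixes the features in slot $t$. Let $Y\in\{\bar y_t-1,\bar y_t+1\}$ be random with mean $\hat y$. Hoeffding's lemma states that $\mathbb Ee^{a(Y-\hat y)}\le e^{a^2/2}$ for every real $a$. By (13),

$$\mathbb E\,K_t(\hat y,Y)\le K_{t-1}. \tag{14}$$

In step 2, $Y=\bar y_t+1$ surely. Hence $K_t(\hat y_t,\bar y_t-1)\le K_t(\hat y_t,\bar y_t+1)\le K_{t-1}$. Step 3 is symmetric. In step 4, the smaller of the two endpoint values is at most $K_{t-1}$ by (14), and their ratio is at most $e^{1/T}$.

In all cases, convexity and (as1) give $K_t\le e^{1/T}K_{t-1}$. Thus $K_T\le e$ and $K_T^\beta\le eN$. Taking logarithms in (7) and applying Cauchy–Schwarz proves (8).

It remains to count bisections. Drop the indices, put $\mathbf W=\lambda\mathbf I+\mathbf V$, and let a prime denote the derivative in $\hat y$. Then

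$$(\ln K^\beta_t)'=\boldsymbol\gamma^\top\mathbf W^{-1}\boldsymbol\gamma'-\tfrac12\boldsymbol\gamma^\top\mathbf W^{-1}\mathbf V'\mathbf W^{-1}\boldsymbol\gamma-\tfrac12\mathrm{tr}(\mathbf W^{-1}\mathbf V').$$

Each feature vector has at most $2\Gamma^2$ entries, each bounded by $6\Gamma^2$. Only one entry depends on $\hat y$, and it does so affinely with slope at most one. Also $\|\mathbf W^{-1}\|\le\Gamma^6$. The displayed derivative is therefore bounded by $\Gamma^{O(1)}$.

The derivative of $\ln K_t$ is a convex combination of these derivatives, so $\Delta_t$ is $\Gamma^{O(1)}$-Lipschitz. In step 4 it has opposite signs at the two endpoints, and bisection keeps a zero inside the bracket. After $O(L)$ halvings, the midpoint has $|\Delta_t|\le1/T$. ∎

## Appendix B. Proof of Lemma 2

We first bound the log-determinant.

**Lemma 4.** *For $\beta=(i,j,\omega)$, $m=2^i$ and $n=2^j$,*

$$\ln\det(\mathbf I+\mathbf V^\beta_T/\lambda)\le140\,DL^2n/m+1.$$

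*Proof.* Write $\psi=\psi_{i,\omega}$ and $\mathbf V=\mathbf V_T^\beta$. Since $\|\xi^{(l)}\|^2\le T\Gamma^2$,

$$\boldsymbol\theta^\top\mathbf V\boldsymbol\theta=\|\psi*\boldsymbol\theta*\boldsymbol\xi\|^2\le T\Gamma^2\Big(\sum_l\|\psi\theta^{(l)}\|_\infty\Big)^2. \tag{15}$$

We have $\|\psi\|_\infty\le2\sqrt2\,m\le3m$, $\sum_l\|\theta^{(l)}\|_1\le\sqrt{nD}\|\boldsymbol\theta\|$, and $m,n\le2\Gamma$. Hence $\|\mathbf V\|\le72\Gamma^7$.

Let $P:=70Ln/m$, an integer at least $L$. Let $\mathcal U$ be the subspace on which every $\theta^{(l)}$ vanishes to order at least $P$ at $e^{\mathrm i\omega}$. Its real codimension is at most $2PD$. Since the coefficients are real, these polynomials vanish to the same order at $e^{-\mathrm i\omega}$. We claim that

$$\|\psi\theta^{(l)}\|_\infty\le3m\,e^{-L}\|\theta^{(l)}\|_1\qquad\text{for }\boldsymbol\theta\in\mathcal U. \tag{16}$$

It suffices to check points $e^{\mathrm i\nu}$ of the unit circle. Distances between angles are taken modulo $2\pi$.

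*Case 1: $\nu$ is within $9L/m$ of $\omega$ or $-\omega$.* The $P$th derivative of $\nu\mapsto\theta^{(l)}(e^{\mathrm i\nu})$ is bounded by $n^P\|\theta^{(l)}\|_1$. Taylor's formula and $P!\ge(P/e)^P$ give

$$|\theta^{(l)}(e^{\mathrm i\nu})|\le\frac{(9Ln/m)^P}{P!}\|\theta^{(l)}\|_1\le\Big(\frac{9e}{70}\Big)^P\|\theta^{(l)}\|_1\le e^{-L}\|\theta^{(l)}\|_1.$$

*Case 2: $\nu$ is farther than $9L/m$ from both.* For $9L/m\le|\delta|\le\pi$,

$$\Big|\frac1\ell\sum_{\tau<\ell}e^{\mathrm i\delta\tau}\Big|\le\frac{\pi}{\ell|\delta|}\le\frac\pi9<\frac1e,$$

so $|\kappa_i(e^{\mathrm i\delta})|\le2me^{-L}$. Consequently,

$$|\psi(e^{\mathrm i\nu})|\le\frac{|\kappa_i(e^{\mathrm i(\nu+\omega)})|+|\kappa_i(e^{\mathrm i(\nu-\omega)})|}{\sqrt2}\le3me^{-L}.$$

This proves (16). By (15), $\boldsymbol\theta^\top\mathbf V\boldsymbol\theta\le72\Gamma^7e^{-2L}\|\boldsymbol\theta\|^2$ on $\mathcal U$. By the Courant–Fischer theorem, at most $2PD$ eigenvalues of $\mathbf V$ exceed $72\Gamma^7e^{-2L}$. Therefore

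$$\ln\det(\mathbf I+\mathbf V/\lambda)\le2PD\ln(1+72\Gamma^{13})+72nD\,\Gamma^{13}e^{-2L}\le2PDL+1,$$

where we used $\Gamma\ge10$ and $e^{-L}\le\Gamma^{-15}$. ∎

Since $\ln N\le L$, Lemmas 1 and 4 imply, for every $i\le j$ and $\omega\in\Omega_i$,

$$\langle r,\psi_{i,\omega}*w\rangle^2\le150\,DL^2\frac nm\big(\|\psi_{i,\omega}*w\|^2+\lambda\|\boldsymbol\theta\|^2\big). \tag{17}$$

The identity $\mathrm{cas}(a)\,\mathrm{cas}(a')=\cos(a-a')+\sin(a+a')$ shows that

$$\frac1{3m}\sum_{\omega\in\Omega_i}\mathrm{cas}(\omega\tau)\,\mathrm{cas}(\omega\tau')=\mathbb 1\{\tau=\tau'\}\qquad\text{for }0\le\tau,\tau'<3m.$$

Expand $\psi_{i,\omega}*w=\sum_\tau[\kappa_i]_\tau\,\mathrm{cas}(\omega\tau)\,(z^\tau*w)$ on both sides of (17), and average over $\omega$. This gives

$$\sum_\tau[\kappa_i]_\tau^2\langle r,z^\tau*w\rangle^2\le150\,DL^2\frac nm\Big(\sum_\tau[\kappa_i]_\tau^2\|z^\tau*w\|^2+\lambda\|\boldsymbol\theta\|^2\Big).$$

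Now $\|z^\tau*w\|\le\|w\|$ and $\sum_\tau[\kappa_i]_\tau^2\le2m$. Using (5) on the left,

$$\sum_{\tau=m-1}^{2m-1}\langle r,z^\tau*w\rangle^2\le300\,DL^2n\big(\|w\|^2+\lambda\|\boldsymbol\theta\|^2\big).$$

For $i=0,\dots,j$, these ranges cover $\{0,\dots,2n-1\}$. Summing over $i$ proves (9). ∎

## Appendix C. Proof of Lemma 3

The following lemma moves all poles away from the unit circle at once.

**Lemma 5.** *Let $\mathbf h\in\mathcal H_k$ have denominator $q$. For $\alpha>0$, put $\rho=e^{-2\alpha}$ and $b(z)=q(z)/q(\rho z)$. Then $b$ and $bh^{(l)}$ are analytic in $|z|<e^{2\alpha}$, and*

$$|b(z)|\le e^{k\alpha}\ \text{ for }|z|\le e^\alpha,\qquad|(bh^{(l)})(z)|\le\Gamma e^{k\alpha}\ \text{ for }|z|\le e^{\alpha-1/T}.$$

*Proof.* We have $bh^{(l)}=p^{(l)}(z)/q(\rho z)$, and $q(\rho z)$ has no zero in $|z|<e^{2\alpha}$. This gives analyticity.

If $|\zeta|=e^\alpha$, then

$$|1-\rho\zeta|^2=1-2\rho\,\mathrm{Re}\,\zeta+\rho=\rho|1-\zeta|^2.$$

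By the maximum principle, $|1-\zeta|/|1-\rho\zeta|\le e^\alpha$ for $|\zeta|\le e^\alpha$. Multiplying over $\zeta=\mu_az$ proves the first bound.

For the second, put $\sigma=e^{-1/T}$ and

$$\tilde q(z):=\prod_{a=1}^k\Big(\frac z\sigma-\sigma\bar\mu_a\Big).$$

This polynomial has degree exactly $k$, and its zeros lie in $|z|<\sigma$. On $|z|=\sigma$ we have $\sigma^2/z=\bar z$, so $|\tilde q(z)|=|q(z)|$. Thus $p^{(l)}/\tilde q$ is analytic on $|z|\ge\sigma$, including at infinity. By (2), it is bounded by $\Gamma$ on $|z|=\sigma$. The maximum principle gives $|p^{(l)}(z)|\le\Gamma|\tilde q(z)|$ for all $|z|\ge\sigma$.

On $|z|=\sigma e^\alpha$ we have $\sigma^2/z=\rho\bar z$, so $|\tilde q(z)|=e^{k\alpha}|q(\rho z)|$. Hence $|bh^{(l)}|\le\Gamma e^{k\alpha}$ on this circle, and therefore inside it. ∎

We now construct $b_j$ in three cases.

*Case 1: $j\ge J$.* Set $b_j=1$. Properties (a) and (b) are immediate. Cauchy's estimate and (2) give $|[h^{(l)}]_\tau|\le\Gamma e^{\tau/T}\le3\Gamma$ for $\tau<T$. The second part of (c) is vacuous because $2^j\ge T$.

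*Case 2: $j<J$ and $2^j<2kL$.* This includes $j=-1$. Set $b_j=0$. Then $\|b_j-1\|_2^2=1\le4kL2^{-j}$, and the other properties are immediate.

*Case 3: $j<J$ and $2^j\ge2kL$.* Take $b_j$ from Lemma 5 with $\alpha=L2^{-j}$. Then $2k\alpha\le1$, so $\|b_j\|_\infty\le e^{k\alpha}\le2$. Since $b_j(0)=1$, Parseval's identity gives

$$\|b_j-1\|_2^2=\|b_j\|_2^2-1\le e^{2k\alpha}-1\le4k\alpha.$$

This proves (a). Since $2^j<T$, we have $\alpha-1/T\ge(L-1)2^{-j}$. Cauchy's estimates now give

$$|[b_j]_\tau|\le2e^{-L\tau/2^j},\qquad|[b_jh^{(l)}]_\tau|\le2\Gamma e^{-(L-1)\tau/2^j},$$

which prove (b) and (c). ∎

## Appendix D. Proof of Theorem 1

Fix $0\le j\le J$ and put $n=2^j$. Lemma 3(a) and (b) give

$$\|g_j\|_\infty\le4,\qquad\|g_j\|_2^2\le(\sqrt2+\sqrt8)^2\frac{kL}n=\frac{18kL}n,\qquad|[g_j]_\tau|\le4e^{-L}\ \text{ for }\tau\ge2n. \tag{18}$$

Observe that $b_j*v=(b_j\mathbf h,-b_j)*\boldsymbol\xi$. Let $\boldsymbol\theta_j$ be the truncation of $(b_j\mathbf h,-b_j)$ to lags below $\min\{n,T\}$, and put $w_j:=\boldsymbol\theta_j*\boldsymbol\xi$. By Lemma 3, every retained coefficient has modulus at most $3\Gamma$. Every discarded coefficient of lag below $T$ has modulus at most $6\Gamma e^{-L}$. Hence

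$$\lambda\|\boldsymbol\theta_j\|^2\le9\lambda TD\Gamma^2\le1,\qquad\|b_j*v-w_j\|\le6T^{3/2}D\Gamma^2e^{-L}\le\Gamma^{-9}. \tag{19}$$

In particular, $\|w_j\|\le2\|v\|+1$.

Decompose

$$\langle r,g_j*b_j*v\rangle=\sum_{\tau<2n}[g_j]_\tau\langle r,z^\tau*w_j\rangle+\sum_{2n\le\tau<T}[g_j]_\tau\langle r,z^\tau*w_j\rangle+\big\langle r,g_j*(b_j*v-w_j)\big\rangle.$$

Let $Q:=\sqrt{(J+1)kDL^3}\ge1$. By Cauchy–Schwarz, Lemma 2, (18) and (19), the first term is at most

$$\sqrt{\frac{18kL}n}\,\sqrt{300(J+1)L^2nD\,(\|w_j\|^2+1)}\le74\,Q\,(\|w_j\|+1).$$

Since $\|r\|\le2\sqrt T$, the second term is at most $8T^{3/2}e^{-L}\|w_j\|\le\|w_j\|$. The third is at most $8\sqrt T\,\Gamma^{-9}\le1$. Together,

$$\langle r,g_j*b_j*v\rangle\le75\,Q\,(\|w_j\|+1)\le150\,Q\,(\|v\|+1).$$

Sum over $j$ and use (11). With $\Lambda:=150(J+1)Q$, this gives $\langle r,v\rangle\le\Lambda(\|v\|+1)$. By (10),

$$\mathrm{Reg}_T(\mathbf h)+\tfrac12\|v\|^2\le2\Lambda\|v\|+2\Lambda-\tfrac12\|v\|^2\le2\Lambda^2+2\Lambda\le3\Lambda^2.$$

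Finally, $3\Lambda^2=67500\,kDL^3(J+1)^3$, which proves (12). ∎

## Appendix E. Proof of Theorem 2

We approximate $\mathbf h$ by a member of $\mathcal H_k$ with $k=2RL(L+1)$, using the classical device of geometrically spaced poles. Put $\epsilon:=2^{-L}\le\Gamma^{-10}$ and $\mu'_a:=(1-\epsilon)\mu_a$.

For each ray angle $\nu$ and each $i=0,\dots,L$, put into a multiset $Z$ exactly $L$ copies of $(1-2^{-i})e^{\mathrm i\nu}$ and $L$ copies of its conjugate. Then $|Z|=k$. Define

$$q(z):=\prod_{\zeta\in Z}(1-\zeta z),\qquad F(z):=\prod_{\zeta\in Z}\frac{z-\bar\zeta}{1-\zeta z},\qquad\delta_a:=\prod_{\zeta\in Z}\frac{\mu_a'-\zeta}{1-\bar\zeta\mu_a'}.$$

The polynomial $q$ is real, and $\|F\|_\infty\le1$. Every factor of $\delta_a$ has modulus at most one.

Choose $i\in\{0,\dots,L\}$ with $2^{-i-1}<1-|\mu'_a|\le2^{-i}$. The corresponding $\zeta$ on the ray of $\mu_a$ satisfies

$$\Big|\frac{\mu'_a-\zeta}{1-\bar\zeta\mu'_a}\Big|\le\frac{|\mu'_a|-|\zeta|}{1-|\zeta|}<\frac12.$$

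It occurs at least $L$ times in $Z$, so $|\delta_a|\le\epsilon$.

Now set

$$f^{(l)}(z):=\sum_a\eta_a^{(l)}\,\frac{1-\delta_aF(z)}{1-\mu_a'z}.$$

If $\mu'_a\ne0$, the polynomial $q(z)-\delta_a\prod_{\zeta}(z-\bar\zeta)$ vanishes at $1/\mu'_a$. Hence $qf^{(l)}$ is a polynomial of degree at most $k$. For $|z|\le e^{-1/T}$, we have $|1-\mu'_az|\ge1/(2T)$, and so $|f^{(l)}(z)|\le\Gamma$. Taking real parts of the coefficients preserves both properties and gives $\tilde{\mathbf h}\in\mathcal H_k$.

For $\tau<T$, we have $|\mu_a^\tau-(\mu'_a)^\tau|\le T\epsilon$. The $\tau$th coefficient of $F(z)/(1-\mu'_az)$ has modulus at most $T$. Therefore

$$|[h^{(l)}-\tilde h^{(l)}]_\tau|\le\frac\Gamma{4T}\cdot2T\epsilon\le\Gamma^{-9},\qquad\|(\mathbf h-\tilde{\mathbf h})*\mathbf u\|\le T^{3/2}d\,\Gamma^{-8}\le\Gamma^{-5}.$$

If $\|y-\mathbf h*\mathbf u\|\ge2\sqrt T$, then $\mathrm{Reg}_T(\mathbf h)\le0$. Otherwise,

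$$\mathrm{Reg}_T(\mathbf h)\le\mathrm{Reg}_T(\tilde{\mathbf h})+4\sqrt T\,\Gamma^{-5}+\Gamma^{-10}\le\mathrm{Reg}_T(\tilde{\mathbf h})+1.$$

Theorem 1 completes the proof. ∎

## Appendix F. Proof of Theorem 3

Take $\bar y_t=0$ and $q=1$. Draw the $kd$ coefficients $[h^{(l)}]_\tau$, for $0\le\tau<k$, independently and uniformly from $[-1,1]$. The gain is at most $k\le\Gamma$, so $\mathbf h\in\mathcal H_k$.

Use $P=\lfloor T/(kd)\rfloor$ periods of length $kd$. In slot $(l-1)k+1$ of each period, the input is the $l$th unit vector, and it is zero in all other slots. Then $x=\mathbf h*\mathbf u$ runs through each coefficient once per period. Given $\mathbf h$, draw the outputs independently from $\{-1,1\}$ with means $x_t$. In any remaining slots, set the inputs and outputs to zero.

The expected regret is $\sum_t\mathbb E(\hat y_t-x_t)^2$. Each term is at least the expected posterior variance of $x_t$. For a uniformly distributed Bernoulli parameter observed $n$ times, the expected posterior variance is $1/(6(n+2))$. Rescaling to $[-1,1]$ multiplies it by four. Thus

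$$\mathbb E\,\mathrm{Reg}_T(\mathbf h)\ge kd\sum_{n=0}^{P-1}\frac2{3(n+2)}\ge\frac23\,kd\,\ln\Big(1+\frac P2\Big).$$

Some realization of $(\mathbf h,y)$ attains at least this average. ∎
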